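# The Exact Price of Partitioning Delay Requirements on Unicast Paths and Multicast Trees

Claude

*Autonomous unpublished manuscript*

Abstract—**We determine how much capacity a network gives up by partitioning end-to-end delay requirements into local ones. In our model, many connections share fixed paths or trees of at most $H$ hops, time is slotted, and traffic is divisible and bounded by deterministic envelopes. A local requirement is a service curve, and the benchmark is the best network-wide scheduler, even one that knows the future. We prove that a partition exists if and only if the requirements can be met in every network obtained by cross-wiring copies of the given one. Next, we show that a closed-form partition needs only $\kappa_H=\ln H+\ln\ln H+1+o(1)$ times the capacity that each link would need in isolation. For every $H$, no scheduler can guarantee a smaller factor. For token-bucket traffic and linear link costs, we give a fully polynomial approximation scheme for the cheapest partition. Finally, under the Unique Games Conjecture, and with link-specific prices and fixed latencies between hops, it is NP-hard to approximate the cheapest schedulable capacities within any constant factor below $\kappa_H$. In that setting, partitioning attains the best polynomial-time approximation ratio among all scheduling architectures.**

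Keywords—**QoS partitioning, Service curves, Multicast, Admission control, Deadline scheduling, Hardness of approximation.**

## I. Introduction

A network that guarantees end-to-end delays must decide which sets of connections it can carry. For a single link the answer is classical. Earliest deadline first (EDF) scheduling is optimal, and a simple formula gives the capacity that it needs [8], [13]. Over several links, the usual approach is to *partition* each end-to-end requirement into local requirements, which the links then enforce independently.

Lorenz and Orda [14] showed how to find the cheapest partition for one connection on a path or a tree. They left open the case of several connections, where the cost of a link depends on all the requirements placed on it. That case raises a question about the framework itself. A partition is fixed in advance, whereas a network-wide scheduler can hurry data on one link because it was late on another. How much does the network lose by partitioning, and can another architecture do better?

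In this paper we answer these questions for worst-case guarantees on fixed routes, with slotted time and divisible traffic. We allow each local requirement to be an arbitrary service curve, and compare partitions with all schedulers, including clairvoyant ones. Let $H$ bound the number of hops from a source to a receiver, and let

$$\kappa_H=\min_{y\ge1}\phi_H(y),\qquad \phi_H(y)=\frac{y+H-1}{y-1}\,\ln y,\qquad \phi_H(1)=H. \tag{1}$$

For instance, $\kappa_2=2$, $\kappa_3\approx2.75$, $\kappa_{10}\approx4.56$ and $\kappa_{100}\approx7.46$. We establish four results.

1. *Completeness (Theorem 1).* Given capacities admit a partition if and only if they suffice in every *lift* of the network, that is, every cross-wiring of copies of it. Hence no sound admission test that treats a network and its lifts alike can admit more than partitioning does. When the link–connection incidence graph is a forest, partitioning loses nothing.

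2. *The exact price (Theorem 2).* A closed-form partition always works with $\kappa_H$ times the single-link capacities. For every smaller factor there is a network in which all schedulers fail. The worst-case ratio between the best partition and the best scheduler is also exactly $\kappa_H$.

3. *Optimal partition (Theorem 3).* For token-bucket traffic and linear costs, the multi-connection partition problem has a fully polynomial approximation scheme. For convex piecewise linear costs, we match the optimal cost with a $1+\epsilon$ capacity augmentation.

4. *Computational optimality (Theorem 4).* Assume the Unique Games Conjecture [11], a proof of which appears in the recent preprint [18]. With link-specific linear costs and fixed latencies between hops, it is NP-hard to approximate the cheapest schedulable capacities within $\kappa_H-\epsilon$, for every $H\ge2$.

Heuristic partitions were evaluated in [7], [16], and the single-connection problem of [14] was extended to nonconvex costs in [15], [20]. Service curves, their concatenation and their enforcement by EDF are due to Cruz and to Sariowan, Cruz and Polyzos [5], [21]; our Lemma 1 is theirs. The benefit of reshaping traffic in EDF networks was studied in [3], [9]. The closest problem is that of Qiu, Song, Guérin and Sariowan [19]. They minimize total bandwidth over reshaping parameters and local deadlines, using nonlinear programs and a heuristic. These studies work within the partition architecture. We know of no earlier tight comparison of that architecture with arbitrary schedulers.

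Another line of work coordinates the links. Leighton, Maggs and Rao [12] showed that, for a batch of packets with a common deadline, the obvious lower bounds are attainable within a constant factor. Theorem 2 shows that the single-link bounds are not attainable within a constant once arrival times and deadlines vary. Andrews and Zhang [1] obtained delay bounds through coordinated deadlines. Bouillard, Jouhet and Thierry [4] proved that computing exact worst-case delays under arbitrary multiplexing is NP-hard. There the service order is adversarial, whereas here the network chooses it.

Two of our tools come from other fields. Lifts were used by Angluin [2] to show the limits of local computation, and by Vontobel and Koetter [22] to interpret a linear relaxation. The number $\kappa_H$ is the constant that Vovk and Wang [23] obtained for the harmonic mean of dependent p-values. The inequality and the coupling behind it come from the theory of risk aggregation [6], [24], [25]. What is new here is that this number governs network scheduling.

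Section II defines the model and the problems. Section III proves completeness, and Section IV determines the price of partitioning. Section V presents the approximation scheme, and Section VI proves the hardness result. Section VII concludes. The proofs of two essentially known lemmas are in the Appendix.

## II. Model and Problems

Time consists of slots $1,2,\ldots$, data is arbitrarily divisible, and buffers are unlimited. We write $\mathbb N=\{0,1,\ldots\}$. An *instance* consists of finitely many links and connections.

### A. Connections and Schedules

Connection $i$ has a route $\boldsymbol T_i$, which is a path or a tree directed away from its source. For $m\in\boldsymbol T_i$, let $\boldsymbol p_{i,m}$ be the path from the source up to and including link $m$. Every such path has at most $H$ links. At a link $l$, sums over $i$ range over the connections that use $l$.

The connection has an *envelope* $\alpha_i$, which is nondecreasing, zero for $t\le0$, and subadditive on $\mathbb N$. A *token bucket* has $\alpha_i(t)=\sigma_i+\rho_it$ for $t\ge1$. A *burst* of size $\sigma_i$ is the case $\rho_i=0$.

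An *arrival pattern* specifies the amount $A_i(t)$ that each source emits by the end of slot $t$. It has arbitrary finite duration and satisfies $A_i(t)-A_i(s)\le\alpha_i(t-s)$ for $s\le t$.

Each $l\in\boldsymbol T_i$ has two integer parameters, both nondecreasing along the route.

- The *latency* $\lambda_{i,l}\ge0$ is the fixed time needed to reach $l$ from the source. It accounts for propagation, forwarding and uncongested segments.
- The *delay requirement* $D_{i,l}\ge1$ is the tightest requirement, net of latency, of a receiver reached through $l$. For unicast it is a single number $D_i$.

Thus data emitted in slot $r$ must cross $l$ within the $D_{i,l}$ slots that begin with slot $r+\lambda_{i,l}$.

A *schedule* specifies the amount $F_{i,l}(t)$ of connection $i$ that crosses $l$ by the end of slot $t+\lambda_{i,l}$. These functions are nondecreasing and satisfy

$$A_i(t-D_{i,l}+1)\le F_{i,l}(t)\le F_{i,l^-}(t). \tag{2}$$

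Here $l^-$ is the preceding link, and $F_{i,l^-}=A_i$ if there is none.

A capacity vector $\boldsymbol C$ is *schedulable* if every arrival pattern has a schedule in which each link $l$ carries at most $C_l$ per slot. The schedule may depend on the entire pattern, so our lower bounds hold for all schedulers.

The *requirement curve* and the *single-link capacity* are

$$R_{i,l}(t)=\alpha_i(t-D_{i,l}+1),\qquad B_l=\sup_{t\ge1}\frac1t\sum_iR_{i,l}(t).$$

The value $B_l$ is the capacity that $l$ would need if all other links were infinitely fast [8], [13].

We use the *EDF criterion* [10]. On a link of capacity $C$, EDF meets all deadlines provided that, in every interval of $t$ slots, at most $Ct$ data both arrives and falls due.

### B. Partitions

A *partition* is a family of nondecreasing *service curves* $S_{i,l}:\mathbb N\to\mathbb R_{\ge0}$, with $S_{i,l}(0)=0$, such that

$$\sum_{l\in\boldsymbol p_{i,m}}S_{i,l}(t_l)\ \ge\ R_{i,m}\Big(\sum_{l\in\boldsymbol p_{i,m}}t_l\Big)\qquad\text{for all }i,\ m\in\boldsymbol T_i,\ \boldsymbol t\in\mathbb N^{\boldsymbol p_{i,m}}. \tag{3}$$

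It *fits* $\boldsymbol C$ if

$$\sum_iS_{i,l}(t)\le C_l\,t\qquad\text{for all }l\text{ and }t\in\mathbb N. \tag{4}$$

We call $\boldsymbol C$ *partitionable* if some partition fits it. We abbreviate $\sum_{l\in\boldsymbol p}t_l$ by $t(\boldsymbol p)$.

Partitions into local delay bounds, as in [14], are a special case. If $x_l\in\mathbb N$ and $x(\boldsymbol p_{i,m})\le D_{i,m}-1$ for all $m$, then the curves $\alpha_i(t-x_l)$ satisfy (3) by subadditivity.

*Remark 1:* Monotonicity is no restriction. If nonnegative curves satisfy (3) and (4), then so do the curves $\inf_{u\ge t}S_{i,l}(u)$, because $R_{i,m}$ is nondecreasing.

### C. Problem Formulation

Each link has a nondecreasing cost $c_l(C_l)$, and $c(\boldsymbol C)=\sum_lc_l(C_l)$. Costs are *linear* if $c_l(C_l)=\pi_lC_l$ for prices $\pi_l\ge0$. Through (4), the cost of a link depends jointly on all its local requirements.

*Problem OPC (Optimal Partition for many Connections):* Find a partitionable vector $\boldsymbol C$ of minimal cost, and a partition that fits it.

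*Problem OSC (Optimal Schedulable Capacities):* Find a schedulable vector $\boldsymbol C$ of minimal cost.

### D. Example

Consider a path of two links with zero latencies and three unit bursts. Connection 1 uses only link 1, and connection 2 uses only link 2; both have requirement 1. Connection 3 uses both links and has requirement 2. Then $B_1=B_2=1$.

Let connections 1 and 3 emit in slot 1, and connection 2 in slot 2. Every part of connection 3 crosses link 1 in slot 1 or link 2 in slot 2. Hence every scheduler needs $C_1+C_2\ge3$.

Now take $z\in[0,1]$. Set $S_{3,1}(1)=z$ and $S_{3,2}(1)=1-z$, and let all other values at positive arguments be 1. This partition fits $(1+z,\,2-z)$, so it attains the bound.

## III. Completeness of Partitions

In this section we show that every obstruction to partitioning can be turned into traffic that no scheduler can serve.

### A. Basic Properties

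The first lemma is known [5], [21] (see the Appendix for a proof).

*Lemma 1:* Every partitionable vector is schedulable. Each link can use EDF, with deadlines computed from its own service curves and the arrivals that it has seen.

The second lemma generalizes the argument of the example. Connection $i$ is *greedy from* $r\in\mathbb N$ if $A_i(t)=\alpha_i(t-r)$ up to a sufficiently late slot, after which it emits nothing. Subadditivity makes this a valid pattern.

*Lemma 2:* Let $\boldsymbol p_{i,m}=(l_1,\ldots,l_k)$, let $t_1,\ldots,t_k\in\mathbb N$, and put $\tau_h=t_1+\cdots+t_{h-1}$. Suppose that $i$ is greedy from $r$. On link $l_h$, consider the $t_h$ slots that follow slot $r+\tau_h+\lambda_{i,l_h}$. In every schedule, the amounts of $i$ sent in these $k$ windows sum to at least $R_{i,m}(t_1+\cdots+t_k)$.

*Proof:* Write $F_h=F_{i,l_h}$ and $F_0=A_i$. By (2), the amount sent in window $h$ is

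$$F_h(r+\tau_{h+1})-F_h(r+\tau_h)\ \ge\ F_h(r+\tau_{h+1})-F_{h-1}(r+\tau_h).$$

The right-hand sides telescope to $F_k(r+\tau_{k+1})-A_i(r)$. We have $A_i(r)=0$, and the first term is at least $R_{i,m}(\tau_{k+1})$ by (2). ■

In particular,

$$\text{every schedulable }\boldsymbol C\text{ satisfies }\boldsymbol C\ge\boldsymbol B. \tag{5}$$

To see this, apply the lemma to every connection on $l$, with $m=l$ and empty windows on the preceding links. Choose the starting times so that the windows on $l$ coincide.

### B. Lifts

An *$N$-fold lift* of an instance has $N$ parallel copies of each link and $N$ copies of each connection. Copies inherit all parameters and capacities. For each pair $(i,l)$ with $l\in\boldsymbol T_i$, an arbitrary bijection determines which copy of $l$ is used by each copy of $i$.

Thus every link sees the same mix of connections as before, and $B_l$ is unchanged. A lift of a lift is again a lift.

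*Lemma 3:* Suppose that $\boldsymbol C$ is not partitionable. Then there are a lift, a label $t_l\in\mathbb N$ for each of its links, and a link $m_i\in\boldsymbol T_i$ for each of its connections, such that

$$\sum_iR_{i,m_i}\big(t(\boldsymbol p_{i,m_i})\big)\ >\ \sum_lC_l\,t_l. \tag{6}$$

The sums range over the whole lift.

*Proof:* By Remark 1, the system (3)–(4) has no solution with $S_{i,l}(t)\in[0,C_lt]$. The product of these intervals is compact, and each constraint is closed. Hence, for some $U$, the constraints that involve only values $S_{i,l}(u)$ with $u\le U$ have no nonnegative solution.

By Farkas' lemma, there are multipliers $y(i,m,\boldsymbol t)\ge0$ and $z(l,u)\ge0$ such that

$$\sum_{(m,\boldsymbol t):\ l\in\boldsymbol p_{i,m},\ t_l=u}y(i,m,\boldsymbol t)\le z(l,u)\qquad\text{for all }i,\ l\in\boldsymbol T_i,\ 1\le u\le U, \tag{7}$$

$$\sum_{i,m,\boldsymbol t}y(i,m,\boldsymbol t)\,R_{i,m}\big(t(\boldsymbol p_{i,m})\big)>\sum_{l,u}z(l,u)\,C_l\,u. \tag{8}$$

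The inequalities (7) define a rational polyhedral cone, and (8) is strict and homogeneous. We may therefore take the multipliers to be integers. Let $N$ be their sum.

Make $N$ copies of each link $l$. For $1\le u\le U$, give the label $u$ to $z(l,u)$ of them, and give the label 0 to the rest. Make $N$ copies of each connection $i$, and give the *type* $(m,\boldsymbol t)$ to $y(i,m,\boldsymbol t)$ of them.

Fix a pair $(i,l)$. By (7), the copies of $i$ whose type has $t_l=u\ge1$ can be assigned distinct copies of $l$ with label $u$. Extend this assignment arbitrarily to a bijection.

A copy of type $(m,\boldsymbol t)$ now sees labels at least $\boldsymbol t$ along its path to the copy of $m$. Take that link as its $m_i$, and choose $m_i$ arbitrarily for copies without a type. Then (8) gives (6). ■

It remains to place windows of lengths $t_l$ in time. Different connections may call for conflicting positions. A second lift removes the conflicts.

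*Theorem 1:* A capacity vector is partitionable if and only if it is schedulable in every lift.

*Proof:* A partition can be copied to any lift, so one direction follows from Lemma 1.

Suppose that $\boldsymbol C$ is not partitionable, and take the labeled lift of Lemma 3. In it, define

$$o_{i,l}=\lambda_{i,l}+t(\boldsymbol p_{i,l})-t_l,\qquad o=\max_{i,l}o_{i,l}.$$

For $K>o$, form a $K$-fold lift with copies numbered $0,\ldots,K-1$. Copy $r$ of connection $i$ uses copy $(r+o_{i,l})\bmod K$ of link $l$. To copy $s$ of link $l$, assign the window of slots $s+1,\ldots,s+t_l$.

For each $r<K-o$, let copy $r$ of every connection be greedy from $r$. For these copies no index wraps around, so the windows of Lemma 2 are exactly the assigned windows. The traffic that must be sent in the windows cannot exceed their capacity, so

$$(K-o)\sum_iR_{i,m_i}\big(t(\boldsymbol p_{i,m_i})\big)\le K\sum_lC_lt_l.$$

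For large $K$ this contradicts (6). ■

### C. Admission Control

An admission test receives an instance and its capacities. It is *sound* if it accepts only schedulable inputs. It is *lift-invariant* if, whenever it accepts an input, it accepts all its lifts.

*Corollary 1:* Partitionability is a sound lift-invariant test, and it accepts every input that any such test accepts.

*Proof:* The first claim follows from Lemma 1 and the copying of partitions. If a sound lift-invariant test accepts an input, then all its lifts are schedulable, and Theorem 1 applies. ■

The *incidence graph* joins each connection to the links on its route. Consider any deterministic protocol in which links and connections exchange messages over this graph, without global identifiers or knowledge of its size. It accepts when all participants accept. By induction on the rounds, every copy in a lift behaves like its original [2]. Corollary 1 therefore applies to such a protocol, regardless of its running time and of the scheduler it is designed for.

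On acyclic instances we obtain a multi-hop form of the exact single-link test.

*Corollary 2:* If the incidence graph is a forest, the following are equivalent:

1. $\boldsymbol C$ is schedulable.
2. $\boldsymbol C$ is partitionable.
3. For all labels $t_l\in\mathbb N$, $\ \sum_i\max_{m\in\boldsymbol T_i}R_{i,m}\big(t(\boldsymbol p_{i,m})\big)\le\sum_lC_lt_l$.

*Proof:* Every lift is a disjoint union of copies of the instance, so Theorem 1 gives the equivalence of 1 and 2. Summing (3) and (4) shows that 2 implies 3. If 2 fails, then (6) holds on at least one of the disjoint copies, so 3 fails. ■

## IV. The Price of Partitioning

We now compare partitionable and schedulable capacities with $\boldsymbol B$. Throughout, $H\ge2$. For $y\ge1$ put

$$a=\frac1{y+H-1},\qquad b=ya,\qquad\text{so that}\qquad b-a=1-Ha. \tag{9}$$

If $\xi$ is uniform on $[a,b]$, then $\mathbb E[1/\xi]=\phi_H(y)$.

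### A. A Closed-Form Partition

Let $y$ attain the minimum in (1), and define

$$S_{i,l}(t)=\mathbb E\,R_{i,l}\big(\lfloor t/\xi\rfloor\big). \tag{10}$$

These curves are deterministic. A connection can compute them from $H$ and its own parameters.

*Lemma 4:* The curves (10) form a partition that fits $\kappa_H\boldsymbol B$.

*Proof:* The curves are nondecreasing and vanish at 0. Also, $\sum_iS_{i,l}(t)\le B_l\,t\,\mathbb E[1/\xi]=\kappa_HB_lt$, which is (4).

For (3), fix $i$, $m$ and $\boldsymbol t$, and let $w=t(\boldsymbol p_{i,m})$. We claim that every integer $1\le x\le w$ satisfies

$$\sum_{l\in\boldsymbol p_{i,m}}\Pr\big(\lfloor t_l/\xi\rfloor\ge x\big)=\sum_{l\in\boldsymbol p_{i,m}}\Pr(\xi\le t_l/x)\ge1.$$

This is clear if some $t_l/x\ge b$, which always happens when $a=b=1/H$. Otherwise each term is at least $(t_l/x-a)/(b-a)$, and the sum is at least $(1-Ha)/(b-a)=1$.

Multiply the claim by $R_{i,m}(x)-R_{i,m}(x-1)\ge0$ and sum over $x$. This gives

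$$\sum_{l\in\boldsymbol p_{i,m}}\mathbb E\,R_{i,m}\big(\lfloor t_l/\xi\rfloor\big)\ge R_{i,m}(w).$$

Since $D_{i,l}\le D_{i,m}$, we have $R_{i,l}\ge R_{i,m}$, and (3) follows. ■

### B. Lower Bound

We need a coupling from risk aggregation [23], [24], [25] (see the Appendix for its derivation).

*Lemma 5:* For some $0<\theta\le1/(H\kappa_H)$, there are random variables $X_1,\ldots,X_H$, each with density $\theta/x^2$ on $[\theta,\infty)$, such that $\sum_hX_h\ge1$ almost surely.

Let $I_n$ be the following instance. A path of $H$ links with zero latencies carries $n$ unit bursts. All of them traverse the whole path, and their requirements are $1,\ldots,n$.

Here $B_l=1$. Unit capacities are schedulable: the first link uses EDF, and the others forward data at once.

*Lemma 6:* Let $0<k<\kappa_H$. For large $n$, capacity $k$ on every link is not partitionable in $I_n$.

*Proof:* Suppose that it is. Let $S_{d,h}$ be the curve, at link $h$, of the connection with requirement $d$. Truncating the curves at 1 preserves (3) and (4). We may thus assume that $\sum_dS_{d,h}(t)\le\min\{kt,n\}$.

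Since $\sum_h\lceil dX_h\rceil\ge d$, condition (3) gives

$$1\le\sum_h\mathbb E\,S_{d,h}(\lceil dX_h\rceil)=\sum_h\int_{\theta d}^\infty S_{d,h}(\lceil t\rceil)\,\frac{\theta d}{t^2}\,\mathrm dt.$$

Divide by $d$ and sum over $d=1,\ldots,n$. We obtain

$$\ln n\le H\theta\int_\theta^\infty\frac{\min\{k(t+1),n\}}{t^2}\,\mathrm dt\le H\theta\Big(k\ln\frac n\theta+\frac k\theta+1\Big).$$

As $H\theta k<1$, this fails for large $n$. ■

Lemma 6 limits only partitions. Theorem 1 converts it into a limit on all schedulers.

*Theorem 2:* Let $H\ge2$.

1. In every instance, $\kappa_H\boldsymbol B$ is partitionable. Hence $\kappa_H\boldsymbol C$ is partitionable whenever $\boldsymbol C$ is schedulable.
2. For every $0<k<\kappa_H$, there is an instance in which $\boldsymbol B$ is schedulable but $k\boldsymbol B$ is not partitionable.
3. For every $0<k<\kappa_H$, there is an instance in which $k\boldsymbol B$ is not schedulable.

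The instances in parts 2 and 3 have only unicast unit bursts, zero latencies, and $B_l=1$ on every link.

*Proof:* Part 1 follows from Lemma 4 and (5). Part 2 is Lemma 6. For part 3, apply Theorem 1 to the instance of Lemma 6, and recall that lifts preserve $\boldsymbol B$. ■

*Remark 2:* The derivative $\phi_H'(y)$ has the sign of

$$(y-1)^2-H(y\ln y-y+1). \tag{11}$$

For $H\ge3$, the minimizer in (1) is a root $y>1$ of (11), so $y\sim H\ln H$ as $H\to\infty$. This gives $\kappa_H=\ln H+\ln\ln H+1+o(1)$.

*Remark 3:* Local delay bounds without reshaping can lose a factor of $H$. Take a single unit burst on $H$ links, with $D$ a multiple of $H$. Some link receives $x_l\le D/H-1$ and needs capacity $H/D$, whereas $B_l=1/D$.

## V. Solution to Problem OPC

Conditions (3) and (4) are linear in the values of the curves. In this section we reduce them to a linear program of polynomial size. We assume token buckets, with all parameters rational and given in binary.

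### A. Notation

Fix $0<\epsilon\le1$, and let

$$D=\max_{i,l}D_{i,l},\qquad U=\lceil(H+1)D/\epsilon\rceil,\qquad K=\lceil4H/\epsilon\rceil.$$

Let $\Gamma$ be the set of integers in $[0,2HU]$ of the form $j2^q$, with $j,q\in\mathbb N$ and $j\le2K$. It has $O(K\log(2HU))$ elements. For real $x\in[0,2HU]$, let $[x]$ be the largest element of $\Gamma$ that does not exceed $x$. Then $x-[x]\le\max\{1,x/K\}$.

### B. Polynomial Solution

Algorithm GRID-OPC has two steps. First, it minimizes $c(\boldsymbol C)$ over nonnegative variables $C_l$, $s_{i,l}(t)$ and $g_{i,l}(t)$, for $t\in\Gamma$. The constraints are

$$\sum_is_{i,l}(t)\le C_lt,\qquad\sum_i\rho_i\le C_l,\qquad\sum_i\sigma_i\le C_lD, \tag{12}$$

$$R_{i,l}(t)\le g_{i,l}(t)\le s_{i,l}(t),\qquad g_{i,l}([u+t])\le g_{i,l^-}(u)+s_{i,l}(t). \tag{13}$$

The last constraint is imposed whenever $l^-$ exists, $u,t\in\Gamma$, and $u+t\le2HU$.

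Second, it sets

$$S_{i,l}(t)=\begin{cases}s_{i,l}\big([(1+\epsilon)t]\big)&t\le U,\\ \sigma_i+\rho_i(t+HD)&t>U,\end{cases}$$

and makes these curves monotone as in Remark 1.

*Theorem 3:* Suppose that the envelopes are token buckets, and that the costs are explicitly given convex piecewise linear functions. Algorithm GRID-OPC runs in time polynomial in the input size and $1/\epsilon$. It finds a vector $\boldsymbol C$ that costs no more than any partitionable vector, and a partition that fits $(1+\epsilon)\boldsymbol C$. For linear costs, it solves Problem OPC within a factor of $1+\epsilon$.

*Proof:* The first step is a linear program of polynomial size, and each output curve has polynomially many pieces.

Every partitionable vector is feasible for the program. Given a partition that fits it, take $s_{i,l}=S_{i,l}$ and

$$g_{i,m}(u)=\min\Big\{\sum_{l\in\boldsymbol p_{i,m}}S_{i,l}(t_l)\ :\ t(\boldsymbol p_{i,m})\ge u\Big\}.$$

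These satisfy (13) and the first constraint of (12). The other two follow from $C_l\ge B_l$, by taking $t\to\infty$ and $t=D$ in the definition of $B_l$.

Now consider the output curves, before they are made monotone. For $t\le U$, (12) gives $\sum_iS_{i,l}(t)\le(1+\epsilon)C_lt$. For $t>U$, it gives

$$\sum_iS_{i,l}(t)\le C_l\big(t+(H+1)D\big)\le(1+\epsilon)C_lt.$$

To verify (3), let $t_1,\ldots,t_k$ be the arguments along $\boldsymbol p_{i,m}$, with sum $w$. Suppose first that all are at most $U$. Put $u_0=0$ and

$$u_h=\big[u_{h-1}+[(1+\epsilon)t_h]\big].$$

Every number that is rounded here is at most $2w\le2HU$. By (13), the left side of (3) is at least $g_{i,m}(u_k)\ge R_{i,m}(u_k)$. It remains to show that $u_k\ge w$.

If $2w\le K$, this holds because all integers up to $2w$ lie in $\Gamma$. Otherwise, each of at most $2H$ roundings loses at most $2w/K$. Then $u_k\ge(1+\epsilon)w-4Hw/K\ge w$.

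In particular, $S_{i,l}(t)\ge R_{i,l}(t)$ for $t\le U$. Hence $S_{i,l}(t)\ge\rho_i(t-D)$ for every $t$. If some $t_j>U$, the left side of (3) is therefore at least

$$\sigma_i+\rho_i(t_j+HD)+\sum_{h\ne j}\rho_i(t_h-D)\ \ge\ \sigma_i+\rho_iw\ \ge\ R_{i,m}(w).\qquad■$$

## VI. Approximability of Problem OSC

For token buckets, $B_l$ is easy to compute. The sum $\sum_iR_{i,l}(t)$ is affine between consecutive values of $D_{i,l}$, and jumps only upward. So the supremum is attained at one of these values or equals $\sum_i\rho_i$.

By Lemmas 1 and 4 and (5), the vector $\kappa_H\boldsymbol B$ solves Problem OSC within a factor of $\kappa_H$ when costs are linear. In this section we show that this factor cannot be improved efficiently. The difficulty lies in deciding whether congestion on different links can be synchronized.

### A. Difference Equations

A system of difference equations is a probability distribution on triples $(u,v,\beta)$, with $\beta\in\mathbb Z$. Each triple stands for the equation $x_v=x_u+\beta$. O'Donnell, Wu and Zhou [17] proved the following under the Unique Games Conjecture. For every $\eta>0$, it is NP-hard to distinguish between two cases:

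- YES: some integer assignment satisfies equations of weight at least $1-\eta$.
- NO: every integer assignment satisfies equations of weight at most $\eta$.

We may assume that $u\ne v$, since equations with $u=v$ either decide the case or have weight at most $2\eta$. We write each equation in both directions, with half its weight. Then $u$ and $v$ have a common marginal distribution $\mu$.

A random *star* $\omega$ is obtained by drawing $u$ from $\mu$, and then drawing $H$ independent equations $(u,v_h,\beta_h)$ conditioned on $u$.

*Lemma 7:* In the NO case, any integer assignments $x,x'$ and any $h\ne h'$ satisfy

$$\Pr\big(x_{v_h}-\beta_h=x'_{v_{h'}}-\beta_{h'}\big)\le4\eta.$$

*Proof:* Let $x''_u$ be a most likely value of $x_v-\beta$ given $u$. By conditional independence, the probability is at most $p=\Pr(x_v-\beta=x''_u)$. Let each variable independently take its value from $x$ or from $x''$, with equal probabilities. The expected satisfied weight is at least $p/4$, so $p\le4\eta$. ■

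### B. The Reduction

Fix $1<k<\kappa_H$. By Lemmas 6 and 3, some lift of some $I_n$ has labels $t_l$ that satisfy (6) with all capacities equal to $k$. Keep only the connections whose path $\boldsymbol p_i$ has $t(\boldsymbol p_i)\ge D_i$; the others contribute nothing to (6). Call this fixed instance $G$.

Let $\nu$ be the number of connections in $G$, and let $W=\sum_lt_l$. Then $\nu>kW>0$. The links of $G$ form $H$ layers. Each link carries unit bursts with distinct requirements in $\{1,\ldots,n\}$.

Given a system of equations, let $Z=W+2\max|\beta|$, and build an instance $J$ as follows.

- For each link $l$ of $G$ and each variable $v$, there is a parallel copy $e=(l,v)$ with price $t_l$. We write $\mu_e=\mu(v)$.
- For each connection $i$ of $G$, with path $(l_1,\ldots,l_H)$, and each star $\omega$, there is a connection $(i,\omega)$. It is a burst of size $\Pr(\omega)$, with requirement $D_i$ and path $(l_1,v_1),\ldots,(l_H,v_H)$.
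- The latency of $(i,\omega)$ at hop $h$ is $hZ+\beta_h-\tau_{i,h}$, where $\tau_{i,h}=t_{l_1}+\cdots+t_{l_{h-1}}$.

The latencies are nonnegative and nondecreasing, and $J$ has polynomial size. The bursts through a link $e$ have total size at most $n\mu_e$, and $B_e\le\mu_e$.

*Lemma 8:* In the YES case, every schedulable vector of $J$ costs at least $(1-H\eta)kW$.

*Proof:* Translate the good assignment $x$ so that it is nonnegative. To a link $(l,v)$ in layer $h$, assign the window of $t_l$ slots that follow slot $x_v+hZ$. The total capacity of these windows is exactly the cost of the vector.

With probability at least $1-H\eta$, all the equations of a star hold. For each such star $\omega$ and each $i$, let $(i,\omega)$ be greedy from $x_u$. Its $h$th window in Lemma 2 follows slot

$$x_u+\tau_{i,h}+(hZ+\beta_h-\tau_{i,h})=x_{v_h}+hZ,$$

so it is the assigned window. Since $t(\boldsymbol p_i)\ge D_i$, the connection sends at least $\Pr(\omega)$ in its windows. Summing over connections gives at least $(1-H\eta)\nu$. ■

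In the NO case we must serve *every* arrival pattern. We set aside a small set of links on which congestion can be synchronized. We then arrange that all data waits at no more than one hop.

*Lemma 9:* Let $1/\gamma$ be a positive integer, and let $M=n/\gamma$. In the NO case, $J$ has a schedulable vector of cost at most

$$W\big(1+n\gamma+2n\nu H^3M^2\eta/\gamma\big).$$

*Proof:* An *event* is a pair $(e,s)$ of a link and a slot. A set $Y$ of events *matches* connection $j$ if it contains events $(e,s)$ and $(e',s')$, on two different links of $j$, with $s-\lambda_{j,e}=s'-\lambda_{j,e'}$.

Call $Y$ a *cluster* if every link $e$ that occurs in it satisfies two conditions. First, $Y$ has at most $M$ events on $e$. Second, the connections through $e$ that $Y$ matches have total size greater than $\gamma\mu_e$.

The empty set is a cluster, and so is the union of two clusters on disjoint sets of links. Choose a cluster $Y^*$ whose set of links $E$ is maximal. Then no nonempty cluster avoids $E$.

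*The set $E$ is small.* Number the events of $Y^*$ on each link. Fix a connection $i$ of $G$, two hops $h<h'$, and two indices $q,q'\le M$. Let $x_v=s-hZ+\tau_{i,h}$, where $s$ is the slot of event number $q$ on $(l_h,v)$. If there is no such event, let $x_v=0$. Define $x'$ likewise from $h'$ and $q'$.

If these two events match $(i,\omega)$, then $x_{v_h}-\beta_h=x'_{v_{h'}}-\beta_{h'}$. By Lemma 7, the connections matched by $Y^*$ have total size at most $4\eta\nu\binom H2M^2$. Each of them uses $H$ links, so

$$\gamma\sum_{e\in E}\mu_e\le2\nu H^3M^2\eta.$$

Set $C_e=n\mu_e$ for $e\in E$, and $C_e=(1+n\gamma)\mu_e$ otherwise. Every price is at most $W$, so this vector has the stated cost bound.

*Choosing where data waits.* Fix an arrival pattern. A *job* is the data emitted by one connection $j$ in one slot $r$. It *visits* the event $(e,r+\lambda_{j,e})$ for each link $e$ of $j$.

Initially, let $Y$ be the finite set of visited events on links outside $E$. Call a job *shared* if it visits at least two events of the current set $Y$.

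While $Y$ is nonempty, it contains an event $(e,s)$ whose shared visitors have total size at most $\gamma\mu_e$. Suppose otherwise. Each link $e$ carries at most $n\mu_e$ data in all, so it has at most $M$ events in $Y$. Moreover, shared jobs belong to connections that $Y$ matches. Thus $Y$ is a nonempty cluster that avoids $E$, a contradiction.

Take such an event. Declare $e$ to be the *waiting link* of the visitors that are not shared, and remove the event from $Y$. Repeat until $Y$ is empty.

A job that receives a waiting link visits no remaining event, so it receives at most one. At every event $(e,s)$ with $e\notin E$, the visitors that do not wait at $e$ have total size at most $\gamma\mu_e$.

*The schedule.* Forward each job at once on every link except its waiting link. On a link $e\notin E$, serve the waiting jobs by EDF with capacity $\mu_e$. These jobs have not been delayed earlier, and $B_e\le\mu_e$. By the EDF criterion they meet their deadlines at $e$, and hence on all later links.

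No job is delayed by $n$ slots or more. So the other jobs that cross $e$ in a given slot visit one of $n$ consecutive events on $e$. Their total size is at most $n\gamma\mu_e$, which is the remaining capacity. Finally, a link in $E$ can carry all its traffic in a single slot. ■

*Theorem 4:* Assume the Unique Games Conjecture. For every fixed $H\ge2$ and $0<\epsilon\le\kappa_H-1$, it is NP-hard to approximate the optimal cost of Problem OSC within a factor of $\kappa_H-\epsilon$. This holds for unicast bursts, with link-specific linear costs and connection-specific latencies.

*Proof:* Choose $k$ with $\kappa_H-\epsilon<k<\kappa_H$. This fixes $G$. Choose $\gamma$ small, and then $\eta$ small, so that the bound of Lemma 8 exceeds $\kappa_H-\epsilon$ times the bound of Lemma 9. An approximation within that factor would distinguish the YES case from the NO case. ■

*Remark 4:* Theorem 4 also holds for causal schedulers with a central controller that observes the sources. Let $L$ be $n$ plus the largest latency in $J$, and add $QL$ to every latency, for a large integer $Q$. Lemma 8 is unaffected.

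In the NO case, cut time into blocks of $QL$ slots, and schedule the emissions of each block separately by Lemma 9. A block is fully known before its first transmission. The transmissions of consecutive blocks overlap in at most $L$ slots. Shifting the cuts by $0,L,\ldots,(Q-1)L$ gives $Q$ causal schedules with disjoint overlap periods. Their average needs capacities at most $(1+1/Q)\boldsymbol C$.

## VII. Conclusions

We compared the partition of delay requirements with arbitrary network-wide scheduling, for divisible traffic on fixed paths and trees. Partitions into service curves admit exactly those inputs that remain schedulable in every lift. For token buckets and linear costs, a nearly optimal partition for many connections can be found in polynomial time.

One number, $\kappa_H$, answers three questions. It is the worst-case loss from partitioning. It is the worst-case factor over the single-link capacities that even a clairvoyant scheduler needs. Under the assumptions of Theorem 4, it is also the approximation threshold for choosing capacities. The closed-form partition (10) attains all three bounds.

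Several questions remain. Our reduction encodes equations in latencies and uses unequal prices, and we do not know whether the threshold persists without either. We have not treated indivisible packets, finite buffers or statistical guarantees. It would also be useful to characterize all route systems, beyond forests, on which partitioning loses nothing.

## Appendix

We give the two deferred proofs.

*Lemma 1:* Every partitionable vector is schedulable, by EDF with locally computed deadlines.

*Proof:* Fix $i$ and $l$. Write $A=F_{i,l^-}$ and $S=S_{i,l}$, and measure time net of $\lambda_{i,l}$. Let

$$P(t)=\min_{0\le s\le t}\{A(s)+S(t-s)\}.$$

Then $P$ is nondecreasing and $P\le A$. Give the data at position $z>0$ of the stream the deadline $\min\{t:P(t)\ge z\}$, which may be infinite. This deadline depends only on the arrival slot and on the values $A(s)<z$, so it is known on arrival.

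The data that arrives after slot $s$ and is due by slot $t$ has size

$$\max\{0,\,P(t)-A(s)\}\le S(t-s).$$

By (4) and the EDF criterion, all deadlines are met. Thus $F_{i,l}\ge P$.

If zero-latency hops form a cycle, the decisions within a slot depend on one another. With ties broken in a fixed order, the amounts sent are bounded continuous functions of the amounts received. Brouwer's theorem then gives consistent decisions.

Apply $F_{i,l}\ge P$ successively along $\boldsymbol p_{i,m}$. For each $t\ge0$, this gives $s\in\mathbb N$ and $t_l\in\mathbb N$, with $s+\sum_lt_l=t$, such that

$$F_{i,m}(t)\ge A_i(s)+\sum_lS_{i,l}(t_l)\ge A_i(s)+\alpha_i(t-s-D_{i,m}+1)\ge A_i(t-D_{i,m}+1).\qquad■$$

*Lemma 5:* For some $0<\theta\le1/(H\kappa_H)$, there are $X_1,\ldots,X_H$, each with density $\theta/x^2$ on $[\theta,\infty)$, whose sum is almost surely at least 1.

We use the following theorem of Wang and Wang [24]. Suppose that a distribution has a monotone density on its support $[a,b]$, and that its mean lies in $[a+(b-a)/H,\ b-(b-a)/H]$. Then there are $H$ random variables with this distribution whose sum is constant.

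*Proof:* We construct $X_h=\theta/V_h$, with each $V_h$ uniform on $(0,1)$. For $H=2$, take $\theta=1/4$ and $V_2=1-V_1$, and note that $\kappa_2\le\phi_2(1)=2$.

Let $H\ge3$. At $y=H-1$, expression (11) equals $y\,\big(2(y-1)-(y+1)\ln y\big)$, which is nonpositive. It is positive for large $y$, so it has a root $y\ge H-1$. At this root,

$$\ln y=\frac{(y-1)(y+H-1)}{Hy}.$$

Define $a$ and $b$ by (9), and let $\theta=ab$. Then $\phi_H(y)=1/(H\theta)$, so $\theta\le1/(H\kappa_H)$. Also, $a\le1/(2(H-1))$ and $b=1-(H-1)a$.

With probability $Ha$, choose a uniform index $h$ and a uniform $v\in(0,a)$. Set $V_h=v$, and set all the other variables to $1-(H-1)v$. The function $v(1-(H-1)v)$ increases on $(0,a]$, so

$$\sum_hX_h=\frac{\theta}{v\,(1-(H-1)v)}\ge\frac\theta{ab}=1.$$

This case gives each $V_h$ density 1 on $(0,a)\cup(b,1)$.

With the remaining probability $b-a$, each $V_h$ must be uniform on $[a,b]$. Then $\theta/V_h$ has a decreasing density on $[a,b]$, with mean

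$$\theta\,\phi_H(y)=\frac1H=a+\frac{b-a}H.$$

By the cited theorem, these variables can be coupled so that their sum is exactly 1. ■

## References

[1] M. Andrews and L. Zhang. Minimizing end-to-end delay in high-speed networks with a simple coordinated schedule. In *Proc. IEEE INFOCOM*, 1999.

[2] D. Angluin. Local and global properties in networks of processors. In *Proc. ACM STOC*, 1980.

[3] E. Biton and A. Orda. QoS routing with efficient traffic reshaping and deadline allocation in EDF networks. Research report, Department of Electrical Engineering, Technion.

[4] A. Bouillard, L. Jouhet, and E. Thierry. Tight performance bounds in the worst-case analysis of feed-forward networks. In *Proc. IEEE INFOCOM*, 2010.

[5] R. L. Cruz. Quality of service guarantees in virtual circuit switched networks. *IEEE Journal on Selected Areas in Communications*, 13(6), 1995.

[6] P. Embrechts and G. Puccetti. Bounds for functions of dependent risks. *Finance and Stochastics*, 10:341–352, 2006.

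[7] V. Firoiu and D. Towsley. Call admission and resource reservation for multicast sessions. In *Proc. IEEE INFOCOM*, 1996.

[8] L. Georgiadis, R. Guérin, and A. Parekh. Optimal multiplexing on a single link: Delay and buffer requirements. *IEEE Transactions on Information Theory*, 43(5), 1997.

[9] L. Georgiadis, R. Guérin, V. Peris, and K. N. Sivarajan. Efficient network QoS provisioning based on per node traffic shaping. *IEEE/ACM Transactions on Networking*, 4(4), 1996.

[10] W. A. Horn. Some simple scheduling algorithms. *Naval Research Logistics Quarterly*, 21, 1974.

[11] S. Khot. On the power of unique 2-prover 1-round games. In *Proc. ACM STOC*, 2002.

[12] F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14(2), 1994.

[13] J. Liebeherr, D. E. Wrege, and D. Ferrari. Exact admission control for networks with a bounded delay service. *IEEE/ACM Transactions on Networking*, 4(6), 1996.

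[14] D. H. Lorenz and A. Orda. Optimal partition of QoS requirements on unicast paths and multicast trees. *IEEE/ACM Transactions on Networking*, 10(1), 2002.

[15] D. H. Lorenz, A. Orda, D. Raz, and Y. Shavitt. Efficient QoS partition and routing of unicast and multicast. *IEEE/ACM Transactions on Networking*, 14(6), 2006.

[16] R. Nagarajan, J. F. Kurose, and D. Towsley. Allocation of local quality of service constraints to meet end-to-end requirements. In *IFIP Workshop on the Performance Analysis of ATM Systems*, 1993.

[17] R. O'Donnell, Y. Wu, and Y. Zhou. Hardness of Max-2Lin and Max-3Lin over integers, reals, and large cyclic groups. In *Proc. IEEE Conference on Computational Complexity*, 2011.

[18] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[19] J. Qiu, J. Song, R. Guérin, and H. Sariowan. On the benefits of traffic "reprofiling": The multiple hops case, Part I. *IEEE/ACM Transactions on Networking*, 2024.

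[20] D. Raz and Y. Shavitt. Optimal partition of QoS requirements with discrete cost functions. *IEEE Journal on Selected Areas in Communications*, 18(12), 2000.

[21] H. Sariowan, R. L. Cruz, and G. C. Polyzos. SCED: A generalized scheduling policy for guaranteeing quality-of-service. *IEEE/ACM Transactions on Networking*, 7(5), 1999.

[22] P. O. Vontobel and R. Koetter. Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes. arXiv:cs/0512078, 2005.

[23] V. Vovk and R. Wang. Combining p-values via averaging. *Biometrika*, 107(4), 2020. arXiv:1212.4966.

[24] B. Wang and R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis*, 102:1344–1360, 2011.

[25] R. Wang, L. Peng, and J. Yang. Bounds for the sum of dependent risks and worst Value-at-Risk with monotone marginal densities. *Finance and Stochastics*, 17:395–417, 2013.
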